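# Functional Mechanism: Differential Privacy by a Single Conditioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *functional mechanism* of Zhang, Zhang, Xiao, Yang and Winslett fits a regression model by minimizing an objective function whose polynomial coefficients carry Laplace noise. Its main theorem states that the result is $\epsilon$-differentially private. The proofs known to us bound the sensitivity of the coefficients and then compare two probability densities. We replace both steps with one observation: a run on any database, conditioned on an explicit event of probability at least $e^{-\epsilon}$, is distributed exactly as a run on its neighbor. This follows from the memorylessness of exponential random variables. The proof keeps the original noise scale, involves no likelihood ratio or integration, and is the same for objective functions of finite and infinite degree.

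## 1. INTRODUCTION

A regression model computed from sensitive records can disclose information about those records. The functional mechanism (FM) [10] prevents this by adding noise to the coefficients of the objective function before the optimization takes place. Its main theorem [10, Theorem 1] guarantees $\epsilon$-differential privacy for every cost function whose coefficients have uniformly bounded $L_1$ norm.

The established proof is a calculation. One bounds the distance between the coefficient vectors of two neighbor databases, writes down the joint densities of their noisy versions, and bounds the ratio of the densities. The ratio bound is then integrated to obtain a bound on probabilities. When the objective function has infinitely many terms, which the formulation in [10] allows, these densities do not exist, and a further argument is required.

This paper proves the theorem without that calculation. A Laplace variable is the difference of two exponential variables, one pushing a coefficient up and the other pushing it down. With probability at least $e^{-\epsilon}$, all of these pushes are large enough to erase one tuple from the objective function and write another in its place. When that happens, *what is left of the noise is distributed as fresh noise*, because exponential variables have no memory. The mechanism then behaves exactly as it would on the neighbor database, and the privacy inequality follows.

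Section 2 discusses earlier proofs and the origin of our ingredients. Section 3 defines the mechanism. Section 4 gives the proof, illustrates it on regression, and compares it with the shortest earlier argument. Section 5 comments on objective functions of infinite degree, and Section 6 concludes.

## 2. RELATED WORK

Dwork et al. [3] introduce the Laplace mechanism and establish its privacy through a ratio of densities. Zhang et al. [10] carry out that computation for FM, after proving a sensitivity lemma. The shortest earlier proof that we know is the textbook form of the same argument [4, Theorem 3.6 and Proposition 2.1], and we use it as the baseline in Section 4.3. Sato and Minamide [9] formalize the privacy of the Laplace mechanism one coordinate at a time, starting from the one-dimensional inequality. Barthe et al. [1] prove privacy with couplings, taking the cost of shifting Laplace noise as a basic rule. Lin and Reimherr [8] treat infinitely many Laplace coordinates by computing a Radon–Nikodym derivative, so privacy in infinite dimension is already known.

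The ingredients of our proof are classical. The representation of Laplace noise as a difference of exponentials can be found in Kotz et al. [6]. The closest uses of the other ideas are the following. Ding et al. [2] apply memorylessness to show that two private selection algorithms have the same output distribution. Kotsogiannis et al. [7] use exponential noise to hide changes that go in one direction only. Feldman et al. [5] use the fact that a private randomizer, with probability $e^{-\epsilon}$, produces a sample from its distribution on another input. They deduce this fact from privacy, whereas we exhibit the event directly and deduce privacy from it.

Our contribution is the combination of these ideas into a proof of the theorem. We have not found this proof in the literature, although an argument so elementary may be known informally.

## 3. PRELIMINARIES

A database $D$ consists of $n$ tuples. Two databases are *neighbors* if one is obtained from the other by replacing a single tuple.

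DEFINITION 1 ($\epsilon$-DIFFERENTIAL PRIVACY [3]). *A randomized algorithm $\mathcal A$ is $\epsilon$-differentially private if, for all neighbors $D,D'$ and every measurable set $O$ of outputs,*

$$\Pr[\mathcal A(D)\in O]\le e^{\epsilon}\,\Pr[\mathcal A(D')\in O].$$

Taking $O$ to be a single point gives the form of the definition stated in [10].

Let $\omega=(\omega_1,\dots,\omega_d)$ be the model parameter. Let $\Phi$ be the set of monomials in $\omega$ of degree at least $1$ and at most $J$, where $J$ may be infinite. Each tuple $t$ has a cost function

$$f(t,\omega)=f(t,0)+\sum_{\phi\in\Phi}\lambda_{\phi t}\,\phi(\omega).$$

We write $\lambda_t=(\lambda_{\phi t})_{\phi\in\Phi}$ and $\lambda_D=\sum_{t\in D}\lambda_t$. We ignore the constant term, which FM discards before it optimizes. Fix a finite $\Delta>0$ with

$$2\|\lambda_t\|_1\le\Delta\quad\text{for every possible tuple }t. \tag{1}$$

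The mechanism of [10] takes $\Delta=2\max_t\|\lambda_t\|_1$, or an upper bound on this number. (If the maximum is zero, the mechanism does not depend on the data. If it is infinite, the mechanism is undefined.) We denote by $Lap(b)$ the symmetric distribution whose tail beyond $x\ge0$ has probability $\frac12e^{-x/b}$.

---

**Algorithm 1** Functional Mechanism [10] (database $D$, privacy budget $\epsilon>0$)

1. Set $b=\Delta/\epsilon$.
2. Draw $\eta=(\eta_\phi)_{\phi\in\Phi}$ with independent $Lap(b)$ entries.
3. Set $\bar\lambda=\lambda_D+\eta$.
4. Return a minimizer of $\bar f_D(\omega)=\sum_{\phi\in\Phi}\bar\lambda_\phi\,\phi(\omega)$.

---

Line 4 needs a convention for breaking ties and for reporting that no minimizer exists. We allow it to be any fixed measurable function of $\bar\lambda$. This also covers regularization and spectral trimming [10, Section 6], as well as the release of $\bar\lambda$ itself.

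Operations and inequalities on vectors are entrywise. In particular, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, so that $z=z^+-z^-$ and $|z|=z^++z^-$. A random variable $X$ is *exponential with mean $b$* if $\Pr[X>x]=e^{-x/b}$ for all $x\ge0$.

## 4. PRIVACY OF THE FUNCTIONAL MECHANISM

Section 4.1 contains the entire proof. Section 4.2 applies it to regression, and Section 4.3 compares it with the density argument.

### 4.1 Conditioning on the Noise

We first record two familiar facts about exponential variables, with proofs for completeness.

LEMMA 1. *Let $W$ be a finite or countable vector of independent exponential variables with mean $b$.*

*(a) For any vector $a\ge0$ with finite sum, $\Pr[W>a]=e^{-\|a\|_1/b}$. Conditioned on $W>a$, the vector $W-a$ is distributed as $W$.*

*(b) The difference $X-Y$ of two distinct entries of $W$ has distribution $Lap(b)$.*

PROOF. (a) By independence, $\Pr[W>a]=\prod_k e^{-a_k/b}=e^{-\|a\|_1/b}$. Hence, for any $x\ge0$ with finitely many nonzero entries,

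$$\Pr[W-a>x\mid W>a]=e^{-\|a+x\|_1/b}\big/e^{-\|a\|_1/b}=\Pr[W>x].$$

These joint tails determine the distribution of a positive random vector.

(b) For $x\ge0$, part (a) gives

$$\Pr[X-Y>x]=\Pr[X>x]\,\Pr[X-x>Y\mid X>x]=e^{-x/b}\,\Pr[X>Y]=\tfrac12e^{-x/b},$$

and $X-Y$ is symmetric. $\square$

THEOREM 1. *Algorithm 1 is $\epsilon$-differentially private, for finite or infinite $J$.*

PROOF. Let $D'$ be obtained from $D$ by replacing $t$ with $t'$, and put

$$u=\lambda_t^++\lambda_{t'}^-,\qquad v=\lambda_t^-+\lambda_{t'}^+.$$

These vectors are nonnegative, $u-v=\lambda_D-\lambda_{D'}$, and their entries add up to $\|\lambda_t\|_1+\|\lambda_{t'}\|_1\le\Delta$.

By Lemma 1(b), we may generate the noise as $\eta=U-V$, where all entries of $U$ and $V$ are independent exponential variables with mean $b$. Let $G$ be the event that $U>u$ and $V>v$. By Lemma 1(a), $\Pr[G]\ge e^{-\Delta/b}=e^{-\epsilon}$, and given $G$, the pair $(U-u,V-v)$ is distributed as $(U,V)$. Since

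$$\lambda_{D'}+U-V=\lambda_D+(U-u)-(V-v),$$

a run of the algorithm $\mathcal A$ on $D'$, conditioned on $G$, is distributed as an ordinary run on $D$. Therefore, for every measurable $O$,

$$\Pr[\mathcal A(D')\in O]\;\ge\;\Pr[G]\,\Pr[\mathcal A(D')\in O\mid G]\;\ge\;e^{-\epsilon}\,\Pr[\mathcal A(D)\in O].\qquad\square$$

The event $G$ depends on the pair of databases, but it appears only in the analysis. The algorithm is unchanged.

### 4.2 Application to Linear and Logistic Regression

To apply Theorem 1, we only need to check Equation 1. As in [10], let $t=(x,y)$ with $\|x\|_2\le1$, so that $\|x\|_1\le\sqrt d$. By the multinomial theorem, the coefficients of $(x^T\omega)^k$ have absolute sum $\|x\|_1^k$.

For linear regression, the cost is $(y-x^T\omega)^2$ with $|y|\le1$, and

$$2\|\lambda_t\|_1=4|y|\,\|x\|_1+2\|x\|_1^2\le4\sqrt d+2d\le2(d+1)^2.$$

For logistic regression, FM uses the quadratic approximation $\log2+(\frac12-y)x^T\omega+\frac18(x^T\omega)^2$ with $y\in\{0,1\}$, and

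$$2\|\lambda_t\|_1=\|x\|_1+\tfrac14\|x\|_1^2\le\sqrt d+\tfrac d4\le\tfrac{d^2}{4}+3d.$$

The rightmost expressions are the values of $\Delta$ used in [10], so both of its case studies are covered.

As an illustration, consider linear regression with $d=1$ and $\Delta=8$, and let $t=(1,1)$ and $t'=(\frac12,-1)$. The coefficients of $(\omega,\omega^2)$ are $\lambda_t=(-2,1)$ and $\lambda_{t'}=(1,\frac14)$, which gives $u=(0,1)$ and $v=(3,\frac14)$. The event $G$ asks that the downward push on the linear coefficient exceed $3$, and that the upward and downward pushes on the quadratic coefficient exceed $1$ and $\frac14$. It has probability $e^{-17\epsilon/32}$. Conditioned on it, the output on $D'$ has exactly the distribution of the output on $D$.

### 4.3 Comparison with the Density Argument

With its citations unfolded, the shortest earlier proof has the following steps.

1. Bound the sensitivity, $\|\lambda_D-\lambda_{D'}\|_1\le\Delta$, by the triangle inequality.
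2. Write the joint density of $\bar\lambda$ under each database, and bound the ratio at every point by a second triangle inequality.
3. Integrate the bound over the coefficient vectors that lead to an output in $O$.
4. If $J=\infty$, perform these steps on finitely many coordinates and extend the inequality to all measurable events. Alternatively, construct a Radon–Nikodym derivative as in [8].

The proof in Section 4.1 has one step, which is to condition on $G$. The tuples enter only through their own norms, so no sensitivity lemma is needed. The two output distributions are related by an exact identity, so there is no ratio to estimate or integrate. The number of coefficients plays no role, so infinite degree is not a separate case. The only inequalities used are Equation 1 and $\Pr[E]\ge\Pr[E\cap G]$.

For finite $J$, the textbook proof also fits in a few lines, so the saving there lies in the steps and tools required rather than in length. In particular, the factor $e^{-\epsilon}$ now has a direct meaning: it bounds from below the probability that the noise replaces one tuple by another.

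## 5. OBJECTIVE FUNCTIONS OF INFINITE DEGREE

Theorem 1 needs no addition when $J=\infty$. We check here that this case has content, namely that the noisy series defines a function which can be minimized.

For $0<r<1$, since $E|\eta_\phi|=b$, we have

$$E\sum_{\phi\in\Phi}|\eta_\phi|\,r^{\deg\phi}\le\frac{b}{(1-r)^d}<\infty.$$

Moreover, $\|\lambda_D\|_1\le n\Delta/2$. With probability one, the series $\bar f_D$ therefore converges uniformly on the cube $[-r,r]^d$ and attains a minimum there. Theorem 1 applies when Line 4 minimizes over that cube.

For example, $\log(1+e^z)=\sum_k c_kz^k$ is analytic for $|z|<\pi$. If the data are scaled so that $\|x\|_1\le1$, the untruncated logistic cost $\log(1+e^{x^T\omega})-y\,x^T\omega$ satisfies Equation 1 with the finite constant $\Delta=2+2\sum_{k\ge1}|c_k|$.

## 6. CONCLUSION AND FUTURE WORK

We have proved the privacy theorem of the functional mechanism, with its original noise scale and in full generality, by conditioning on one event. The proof rests only on the tail formula for exponential variables. We have not addressed the accuracy or asymptotic convergence of the mechanism, which [10] studies separately.

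A natural next question is whether the same conditioning simplifies the analysis of adaptive mechanisms, where the amount of noise to be absorbed at each step depends on earlier outputs.
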